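# A SHORT PROOF OF THE PSEUDO-EIGENVECTOR BOUND FOR LABEL-DRIVEN DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the main theoretical result of Mendelman & Talmon (2025) on Supervised Diffusion Maps. The result says that the eigenvectors of a product of label and data kernels remain approximate eigenvectors when one label is hidden. Our proof rests on two observations: one diffusion step on the data makes every unit vector nearly constant, and hiding a label moves little transition probability. We obtain the original constant without estimating the entries of the error matrix or locating its zeros. Three simplifying assumptions of the original argument become unnecessary, and we show that the normalization of neighbor counts that we retain from it cannot be dropped.

## 1 INTRODUCTION

Kernel methods for manifold learning represent a dataset by the eigenvectors of a random walk on its samples. Diffusion Maps (Coifman & Lafon, 2006) use one transition matrix, and Alternating Diffusion (Lederman & Talmon, 2018) uses a product of two, one for each view of the data. Mendelman & Talmon (2025), henceforth MT, take the labels as one of the views. Their ideal operator is $\mathbf{LD}$, where $\mathbf L$ is built from the labels and $\mathbf D$ from the data. The label of the test sample is unknown, so they replace $\mathbf L$ by a kernel $\mathbf P$ in which that sample is isolated.

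Their main result (MT, Proposition 2) justifies this replacement. If the neighborhood sizes lie between $N_1$ and $N_2$, then every unit eigenvector $v$ of $\mathbf{LD}$, with eigenvalue $\mu$, satisfies

$$\|(\mathbf{PD}-\mu\mathbf I)v\|_2\le\epsilon,\qquad \epsilon=\sqrt{\frac{N_2^2}{N_1^3}+\frac{N_2}{N_1^2}}. \tag{1}$$

We prove Eq. 1 by following the vector $v$ through the two diffusion steps, without multiplying the kernels. The whole proof is Appendix A.1, and it uses no other result of this paper or of MT.

The paper makes three contributions:

- **A Short Proof**: Eq. 1 follows from the Cauchy–Schwarz inequality, an identity for the rows of $\mathbf L-\mathbf P$, and one sum.

- **Fewer Assumptions**: The affinities need not be clipped, $\mathbf P$ may be normalized exactly, and no relation between data neighborhoods and label neighborhoods is required.

- **Precise Scope**: We show that the constant is asymptotically sharp when $N_1=N_2$, and we also treat Gaussian weights and the two-stage normalization without approximation.

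## 2 RELATED WORK

The only earlier proof of Eq. 1 known to us is that of MT (Appendices C.2 and C.3, Eqs. 13–37). It first bounds each entry of $\mathbf E=\mathbf{LD}-\mathbf{PD}$ and determines, case by case, which entries vanish. It then builds a majorant $\mathbf E^{(b)}$, estimates its row and column sums, and applies

$$\|\mathbf E^{(b)}\|_2\le\sqrt{\|\mathbf E^{(b)}\|_1\|\mathbf E^{(b)}\|_\infty}.$$

Along the way, it clips small affinities, identifies the normalizing sums of $\mathbf P$ with those of $\mathbf L$, and assumes that the last row of $\mathbf{LD}$ is supported on neighbors of the test sample. From this proof we keep the expression of the residual as $-\mathbf Ev$, the bound $1/N_1$ on kernel entries, and the separate treatment of the last row.

A second line of work concerns general perturbations of transition matrices. El Karoui & Wu (2016) bound the change in operator norm when all affinities change slightly, whereas hiding a label can change an affinity from one to zero. Como & Fagnani (2015) allow large changes in a few rows, but study invariant distributions.

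A third line measures how a stochastic matrix flattens vectors by comparing its rows. This idea underlies the ergodicity coefficient of Dobrushin (1956); see Ipsen & Selee (2011) for versions in other norms. The first step of our proof is an instance of this classical idea. Our contribution is to notice that it replaces the entire entrywise analysis of $\mathbf E$.

## 3 BACKGROUND

### 3.1 DATA AND LABEL KERNELS

There are $n$ training samples and one test sample, whose index is $s=n+1$. The data and label affinities, $\mathbf W_D$ and $\mathbf W_L$, are symmetric $s\times s$ matrices with entries in $[0,1]$ and unit diagonal. This covers the Gaussian affinities of MT, such as $\exp(-d_D^2(x_i,x_j)/\epsilon_D)$. It also covers their clipped versions, which vanish outside the neighborhoods $\mathcal N_i^{(D)}=\{j: d_D^2(x_i,x_j)<\delta_D\}$ and the analogous label neighborhoods $\mathcal N_i^{(L)}$. We denote the row sums by $w_D(i)$ and $w_L(i)$.

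Setting the off-diagonal entries in row $s$ and column $s$ of $\mathbf W_L$ to zero gives $\mathbf W_P$. As in the proof of MT, the kernels $\mathbf D$, $\mathbf L$, and $\mathbf P$ are obtained from $\mathbf W_D$, $\mathbf W_L$, and $\mathbf W_P$ by dividing each row by its sum.

MT compute with an approximation of $\mathbf P$, which we denote by $\widehat{\mathbf P}$. It has the same last row and column as $\mathbf P$, and $\widehat{\mathbf P}_{i,j}=\mathbf L_{i,j}$ for $i,j\le n$. We cover both matrices.

### 3.2 NEIGHBORHOOD SIZES

We measure a neighborhood by its total affinity.

**Assumption 1.** *For every $i$, both $w_D(i)$ and $w_L(i)$ lie in $[N_1,N_2]$, where $N_1>0$.*

This assumption holds in the setting in which MT prove Eq. 1. For clipped affinities, a row sum is at most the number of neighbors. In their Eqs. 17–18, MT also take it to be at least that number, by replacing a constant Gaussian factor with one. Some such convention is necessary: with Gaussian weights and unweighted neighbor counts, Eq. 1 is false (Appendix B.1). Corollary 2 below restores the omitted factor.

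## 4 THEORETICAL RESULTS

Throughout, $\epsilon$ is the quantity in Eq. 1, $\|\cdot\|$ is the Euclidean norm, and vectors may be complex.

**Definition 1** (see Trefethen & Embree, 2005)**.** *A unit vector $v$ is an $\epsilon$-pseudo-eigenvector of $\mathbf M$, with $\epsilon$-pseudo-eigenvalue $\mu$, if $\|(\mathbf M-\mu\mathbf I)v\|\le\epsilon$.*

**Proposition 1** (main result)**.** *Under Assumption 1, every unit vector $v$ satisfies*

$$\|(\mathbf{LD}-\mathbf{PD})v\|\le\frac{N_1+N_2}{\sqrt{2N_1^3}}\le\epsilon.$$

*In particular, if $\mathbf{LD}v=\mu v$, then $v$ is an $\epsilon$-pseudo-eigenvector of $\mathbf{PD}$ with $\epsilon$-pseudo-eigenvalue $\mu$. The same holds with $\widehat{\mathbf P}$ in place of $\mathbf P$.*

**Corollary 1.** *For $N_1=N_2=N$, the residual is at most $\sqrt{2/N}$.*

**Corollary 2.** *In place of Assumption 1, suppose that the affinities are clipped, that every neighborhood has between $N_1$ and $N_2$ members, and that affinities between neighbors are at least $\kappa\in(0,1]$. Then the residual is at most $\kappa^{-3/2}\epsilon$.*

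The proofs are given in Appendix A.1. Proposition 1 and Corollary 1 contain Proposition 2 and Corollary 2 of MT, under their convention recalled in Subsection 3.2. The constant in Corollary 1 is optimal (Appendix B.2).

The next two statements are supplements, and the main result does not depend on them. The first recovers the entrywise estimates from the same row identity.

**Proposition 2.** *Under Assumption 1, the entries of $\mathbf{LD}-\mathbf{PD}$ and of $\mathbf{LD}-\widehat{\mathbf P}\mathbf D$ have absolute value at most $1/N_1^2$ in the first $n$ rows, and at most $1/N_1$ in the last row. Moreover,*

$$[\mathbf{LD}-\widehat{\mathbf P}\mathbf D]_{i,j}=\frac{\mathbf W_L(i,s)\,\mathbf W_D(s,j)}{w_L(i)\,w_D(s)},\qquad i\le n.$$

The proof is given in Appendix A.2. This yields both numerical bounds in Corollary 1 of MT, and all that their Proposition 1 asserts about the first $n$ rows. Their finer assertions about the last row do not hold in general (Appendix B.3).

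The algorithm of MT normalizes in two stages: it divides the $(i,j)$ affinity by the $i$-th and $j$-th row sums, and then normalizes the rows. Their proof sets this normalization aside. Our argument extends to it, with the same constant when $\epsilon$ is small.

**Proposition 3.** *Let Assumption 1 hold, and let $\mathbf D$, $\mathbf L$, and $\mathbf P$ be normalized in two stages. Then every unit vector $v$ satisfies $\|(\mathbf{LD}-\mathbf{PD})v\|\le\sqrt3\,\epsilon$. If $\epsilon^2\le1/8$, then $\|(\mathbf{LD}-\mathbf{PD})v\|\le\epsilon$.*

The proof is given in Appendix A.3.

## 5 CONCLUSION

We proved the pseudo-eigenvector bound for label-driven diffusion by giving each kernel one task. The data kernel makes the coordinates of a unit vector differ by at most $\sqrt{2/N_1}$, and the change in the label kernel acts only on these differences. This explains why the bound requires no agreement between the data and the labels. Like the propositions of MT, our results concern one test sample and the unweighted product. Several test samples and fractional powers of the kernels are not treated here.

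## A THEORETICAL RESULTS: PROOFS

### A.1 PROOF OF PROPOSITION 1

***Proof*** *of Proposition 1.* Put $u=\mathbf Dv$ and $r=(\mathbf L-\mathbf P)u$. The rows of $\mathbf D$ sum to one and have entries in $[0,1/N_1]$. By Cauchy–Schwarz, for all $i,j$,

$$|u_i-u_j|^2\le\sum_k(\mathbf D_{i,k}-\mathbf D_{j,k})^2\le\frac1{N_1}\sum_k(\mathbf D_{i,k}+\mathbf D_{j,k})=\frac2{N_1}. \tag{2}$$

For $i,j\le n$, row normalization gives $\mathbf L_{i,j}=(1-\mathbf L_{i,s})\mathbf P_{i,j}$. Since $s$ is isolated in $\mathbf P$, it follows that

$$r_i=\mathbf L_{i,s}\sum_{j\le n}\mathbf P_{i,j}(u_s-u_j)\quad(i\le n),\qquad r_s=\sum_{i\le n}\mathbf L_{s,i}(u_i-u_s). \tag{3}$$

Both $\mathbf L_{i,s}$ and $\mathbf L_{s,i}$ are at most $\mathbf W_L(s,i)/N_1$. The affinities $\mathbf W_L(s,i)$, $i\le n$, lie in $[0,1]$ and sum to at most $N_2-1$. Inserting Eq. 2 into Eq. 3, and using $\sum_{i\le n}\mathbf L_{s,i}\le1$ to drop the square on that sum, we get

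$$\|r\|^2\le\frac2{N_1}\sum_{i\le n}\left(\mathbf L_{i,s}^2+\mathbf L_{s,i}\right)\le\frac{2(N_2-1)(N_1+1)}{N_1^3}\le\frac{(N_1+N_2)^2}{2N_1^3}\le\epsilon^2. \tag{4}$$

The last two steps use $4ab\le(a+b)^2$ and $N_1+N_2\le2N_2$. If $\mathbf{LD}v=\mu v$, then $(\mathbf{PD}-\mu\mathbf I)v=-r$, which proves Eq. 1.

For $\widehat{\mathbf P}$, the only change is that $r_i=\mathbf L_{i,s}u_s$ for $i\le n$. Since $|u_s|^2\le\sum_k\mathbf D_{s,k}^2\le1/N_1$, Eq. 4 still holds. $\square$

Corollary 1 is a substitution. In Corollary 2, the row sums lie in $[\kappa N_1,N_2]$, so Proposition 1 applies with $\kappa N_1$ in place of $N_1$. This multiplies $\epsilon$ by at most $\kappa^{-3/2}$.

### A.2 PROOF OF PROPOSITION 2

***Proof*** *of Proposition 2.* Let $u$ be the $j$-th column of $\mathbf D$. Its entries lie in $[0,1/N_1]$, so Eq. 3 gives $|r_i|\le\mathbf L_{i,s}/N_1\le1/N_1^2$ for $i\le n$, and $|r_s|\le1/N_1$. For $\widehat{\mathbf P}$, the entry $r_s$ is unchanged, and $r_i=\mathbf L_{i,s}\mathbf D_{s,j}\in[0,1/N_1^2]$ for $i\le n$. $\square$

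### A.3 PROOF OF PROPOSITION 3

***Proof*** *of Proposition 3.* Define $u$ and $r$ as in Appendix A.1. Put $\rho=N_2/N_1$ and $q=w_L(s)$, and note that $\epsilon^2=(\rho^2+\rho)/N_1$. The two-stage normalization reads

$$\mathbf L_{i,j}=\frac{A_{i,j}}{Z_i},\qquad A_{i,j}=\frac{\mathbf W_L(i,j)}{w_L(j)},\qquad Z_i=\sum_jA_{i,j}\in[1/\rho,\rho].$$

The same formula for the data gives $\mathbf D_{i,j}\le\beta:=\min\{1,\rho/N_1\}$. As in Eq. 2, $|u_i-u_j|^2\le2\beta$.

Let $t_i=1-\sum_j\min\{\mathbf L_{i,j},\mathbf P_{i,j}\}$. Canceling the common part of the two rows shows that $r_i$ is $t_i$ times a difference of two weighted averages of $u$. Therefore,

$$\|r\|^2\le2\beta\sum_it_i^2. \tag{5}$$

For $i,j\le n$, put $g_j=\mathbf W_L(j,s)/w_L(j)$, $B_{i,j}=A_{i,j}/(1-g_j)$, and $Z_i'=\sum_{j\le n}B_{i,j}$. Then $\mathbf P_{i,j}=B_{i,j}/Z_i'$, and each column of $B$ sums to one. Since $B_{i,j}\ge A_{i,j}$,

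$$t_i\le1-\frac{\sum_{j\le n}A_{i,j}}{\max\{Z_i,Z_i'\}}.$$

If $Z_i\ge Z_i'$, the right side equals $A_{i,s}/Z_i\le\rho\mathbf W_L(i,s)/q$. Otherwise it equals $\sum_jB_{i,j}g_j/Z_i'$, which is at most $1/N_1$ and also at most $\rho\sum_jB_{i,j}g_j$. Hence

$$\sum_{i\le n}t_i^2\le\sum_{i\le n}\left(\frac{\rho^2\mathbf W_L(i,s)}{q^2}+\frac\rho{N_1}\sum_{j\le n}B_{i,j}g_j\right)\le\frac{\rho^2}q+\frac{\rho(q-1)}{N_1^2}\le\epsilon^2-\frac\rho{N_1^2}.$$

The last step holds because its left side is convex in $q$, with equality at $q=N_1$ and at $q=N_2$.

For the last row, $t_s=1-1/(qZ_s)\le1-1/(\rho^2N_1)$. Since $\epsilon^2\le2\rho^2/N_1$, squaring gives $t_s^2\le1-\epsilon^2\rho^{-4}+\rho/N_1^2$. Altogether,

$$\sum_it_i^2\le1+\epsilon^2(1-\rho^{-4}). \tag{6}$$

Eqs. 5 and 6 give $\|r\|^2\le2\rho/N_1+2\epsilon^2\le3\epsilon^2$. If $\epsilon^2\le1/8$, then $1-\rho^{-4}\le4(\rho-1)$ bounds the right side of Eq. 6 by $(1+\rho)/2$. In that case, $\|r\|^2\le\rho(1+\rho)/N_1=\epsilon^2$. $\square$

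## B ILLUSTRATIVE EXAMPLES

### B.1 UNWEIGHTED COUNTS DO NOT SUFFICE

Let $N=n+1$ be a multiple of $10$, and let all labels be equal. Place $N/10$ samples at each of the ten vertices of a regular simplex with squared edge length $\epsilon_D\ln11$, and take $\delta_D=3\epsilon_D$. Every neighborhood has $N$ members. The Gaussian data affinities equal $1$ within a cluster and $1/11$ between clusters, and the two normalizations coincide.

Let $v$ equal $3/\sqrt N$ on the cluster of $s$ and $-1/(3\sqrt N)$ elsewhere. This is a unit vector with zero sum, and $\mathbf Dv=v/2$. Thus $\mathbf{LD}v=0$, while

$$[\mathbf{PD}v]_s=\frac3{2\sqrt N}>\sqrt{\frac2N}.$$

So Eq. 1 fails for arbitrarily large $N$ if Gaussian weights are combined with unweighted counts and no correction factor.

### B.2 SHARPNESS OF THE CONSTANT

Take $2N$ samples, with $N\ge3$, split into two data clusters of size $N$ and into two classes of size $N$. In each view, let the affinity be $1$ within a part and $0$ between parts. Describe the clusters and the classes by sign vectors $a$ and $b$, respectively, and let these differ only at $s$ and at one sample of the other cluster.

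With $\lambda=1-2/N$, we have $\mathbf Db=\lambda a$ and $\mathbf La=\lambda b$. Hence $v=b/\sqrt{2N}$ is a unit eigenvector of $\mathbf{LD}$ with eigenvalue $\lambda^2$, and

$$\left|[(\mathbf{PD}-\lambda^2\mathbf I)v]_s\right|=\frac{\lambda+\lambda^2}{\sqrt{2N}}=(1-o(1))\sqrt{\frac2N}\qquad(N\to\infty).$$

### B.3 THE LAST ROW OF THE ERROR MATRIX

Proposition 1 of MT bounds $|\mathbf E_{s,j}|$ by zero when $j\notin\mathcal N_s^{(D)}$, and otherwise by

$$\max\left\{\min\left\{\frac1{|\mathcal N_s^{(L)}|},\frac1{|\mathcal N_j^{(D)}|}\right\},\frac1{|\mathcal N_s^{(D)}|}\right\}.$$

Take the five points $(0,0)$, $(\pm1,0)$, $(0,\pm1)$, with equal labels, $\delta_D=3/2$, and affinity $1$ between neighbors and $0$ otherwise. The data graph is a star with loops, and every entry of $\mathbf L$ is $1/5$.

If $s$ is the center, then $\mathbf E_{s,s}=\frac15(4\cdot\frac12+\frac15)-\frac15=\frac6{25}$, which exceeds the stated bound $\frac15$. If $s$ and $j$ are distinct leaves, then $\mathbf E_{s,j}=\frac15(\frac12+\frac15)\ne0$, although $j\notin\mathcal N_s^{(D)}$. The proof in Appendix A.1 uses neither assertion.
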